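\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ltrue}{\mathcal{L}}
\newcommand{\Lemp}{\hat{\mathcal{L}}}
\newcommand{\Pdata}{\mathcal{D}}
\newcommand{\Pemp}{\hat{\mathcal{D}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Tr}{Tr}

\title{A Generalization Bound for Equivariant Networks by Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalization error of an equivariant network can be bounded in terms of its margin, the norms of its weights and the multiplicities of the irreducible representations in its layers. Behboodi, Cesa and Cohen obtained such a bound by PAC-Bayesian analysis. In this paper, we prove it by rescaling the network and rounding its Fourier coefficients to integers. The only probabilistic step is Hoeffding's inequality with one union bound. The argument covers every compact group and every architecture covered by the original theorem. It also lowers the leading constant from $32e^4$ to $5$, and its logarithmic factor depends only on the number of distinct irreducible representations per layer.
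\end{abstract}

\section{Introduction}

Equivariance restricts the linear layers of a network to a small space of matrices, and one expects this restriction to help generalization. Representation theory describes the space exactly: in a Fourier basis, each layer splits into one block for each irreducible representation (irrep) of the group. Behboodi, Cesa and Cohen \cite[Theorem 4.1]{BCC22} turned this description into a margin bound. Besides the norms of the weights, the main quantity in their bound is the number of parameters in the largest block of each layer.

Their proof adds Gaussian noise to the Fourier coefficients, and most of the work goes into controlling the noise and then removing it. One may ask whether noise is needed at all. If the largest block has $d$ parameters, then \emph{any} change of at most $1$ in each coefficient moves the layer by at most $\sqrt d$ in spectral norm. The theorem already pays this worst-case price, so a deterministic perturbation should do as well as a random one.

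\paragraph{Contributions}
We give a short, self-contained proof of the theorem of \cite{BCC22} in which the perturbation is rounding toward zero. To each integer vector of coefficients we attach the set of examples misclassified by some nearby network, and we apply Hoeffding's inequality to these countably many sets. Rescaling a homogeneous network does not change its predictions, so the same integer lattice serves for all margins and all weight norms. As a result, we need no PAC-Bayes theorem, no tail bound for random matrices, no de-randomization and no grid of priors.

\section{Related Works}

\textbf{Equivariant networks.} The effect of symmetry on generalization was quantified for invariant classifiers in \cite{SGSR17} and for equivariant linear models in \cite{EZ21}. The model we use, the idea of working with Fourier coefficients and the bound itself are due to \cite{BCC22}. Later works use Rademacher complexity. Networks with one hidden layer are treated in \cite{BC24}. The authors in \cite{LWCS25} treat deep networks on Markov data using Maurey sparsification and Dudley's integral. Their bound has a different form, in which the Frobenius norms are not discounted by the dimensions of the irreps. We are not aware of an earlier proof of the theorem of \cite{BCC22} that avoids random perturbations.

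\textbf{Generalization error for neural networks.} The proof in \cite{BCC22} follows the PAC-Bayesian scheme of \cite{NBS18}. A recent extension of this scheme \cite{YJHJ26} replaces the matrix tail bound by a vector tail bound, but keeps the de-randomization and the grid of priors. From \cite{NBS18} we borrow the equalization of spectral norms across layers and the induction that bounds the change in the output.

The closest earlier work in method is \cite{AGNZ18}. It recovers the bound of \cite{NBS18} for fully connected networks, up to logarithmic factors, by truncating singular values, discretizing the low-rank factors and counting. Our other ingredients also have precedents. The weighted union bound is the Occam bound \cite{BEHW87,McA13}. Fixing the prior and rescaling the classifier is familiar from linear classification \cite{LST02,McA13}. Randomized rounding to a grid is used for support vector machines in \cite{GKL20}, and boxes of weights on which the training error stays small are the flat minima of \cite{HS97}. What we add is that plain rounding in the Fourier domain, with geometric weights on the lattice, gives the whole bound of \cite{BCC22}, including its logarithm and its constant.

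\section{Background}

\subsection{Preliminaries and notation}

Inputs $x\in\R^{c_0}$ satisfy $\norm{x}_2\le B$ with $B>0$, and labels $y$ lie in $\{1,\dots,c_L\}$ with $c_L\ge2$. The training set consists of $m$ independent examples from a distribution $\Pdata$, and $\Pemp$ is its empirical distribution. For matrices, $\norm{\cdot}_2$ is the spectral norm and $\norm{\cdot}_F$ is the Frobenius norm. Logarithms are natural.

A network with parameter vector $w$ and weight matrices $W_l\in\R^{c_l\times c_{l-1}}$ computes
\[
x_0=x,\qquad x_l=\sigma_l(W_lx_{l-1})\quad(1\le l\le L),\qquad f_w(x)=x_L .
\]
Each activation $\sigma_l$ is $1$-Lipschitz in the Euclidean norm and satisfies $\sigma_l(tz)=t\sigma_l(z)$ for $t\ge0$. In particular $\sigma_l(0)=0$. ReLU and the identity are examples. The margin, the true loss and the empirical margin loss are
\[
\mu_w(x,y)=f_w(x)[y]-\max_{j\ne y}f_w(x)[j],\qquad
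\Ltrue(f_w)=\Pdata(\mu_w\le0),\qquad
\Lemp_\gamma(f_w)=\Pemp(\mu_w\le\gamma).
\]
Moving the output by Euclidean distance $\varepsilon$ moves the margin by at most $2\varepsilon$.

We use Hoeffding's inequality \cite{Hoe63} in the following form. For a fixed measurable set $E$ of examples and $\alpha\in(0,1)$, with probability at least $1-\alpha$,
\begin{equation}\label{eq:hoeffding}
\Pdata(E)\le\Pemp(E)+\sqrt{\frac{\log(1/\alpha)}{2m}} .
\end{equation}

\subsection{Equivariant neural networks}

\textbf{Example.} Let the rotation group $\mathrm{SO}(2)$ act on the input and output of a layer with frequencies $1,\dots,K$, each occurring once. An equivariant layer is then block diagonal with $K$ blocks $\left(\begin{smallmatrix}a&-b\\ b&a\end{smallmatrix}\right)$, and such a block has spectral norm $\sqrt{a^2+b^2}$. Rounding all $2K$ parameters to integers moves the layer by at most $\sqrt2$, however large $K$ is.

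\textbf{General Model.} A compact group $H$ acts on $\R^{c_l}$ by the representation
\[
\rho_l=Q_l\Big(\bigoplus_\psi\psi^{\oplus m_{l,\psi}}\Big)Q_l^\top,\qquad 0\le l\le L .
\]
Here $\psi$ runs over inequivalent real irreps, with dimensions $\dim_\psi$ and multiplicities $m_{l,\psi}$. As in the analysis of \cite{BCC22}, the matrices $Q_l$ and $\psi(h)$ are orthogonal. The layers satisfy $W_l\rho_{l-1}(h)=\rho_l(h)W_l$ for all $h\in H$. By Schur's lemma, $\widehat W_l=Q_l^\top W_lQ_{l-1}$ is block diagonal with one block $\widehat W_l(\psi)$ per irrep. This block is an array of $m_{l-1,\psi}m_{l,\psi}$ matrices $\widehat W_l(\psi,i,j)$, each of which may be any matrix commuting with $\psi$.

Let $c_\psi$ be the dimension of the space of matrices commuting with $\psi$, and fix a basis of this space that is orthonormal for $\Tr(S^\top T)/\dim_\psi$. The coordinates of $\widehat W_l(\psi)$ are its Fourier coefficients. They form a vector $w_{l,\psi}$ with $m_{l-1,\psi}m_{l,\psi}c_\psi$ entries, and
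\begin{equation}\label{eq:parseval}
\norm{w_{l,\psi}}_2^2=\norm{\widehat W_l(\psi)}_F^2/\dim_\psi=\sum_{i,j}\norm{\widehat W_l(\psi,i,j)}_F^2/\dim_\psi .
\end{equation}
The parameter vector $w\in\R^p$ is the concatenation of all the $w_{l,\psi}$. The matrices $W_l$ depend linearly on $w$, and we write $U_l$ and $V_l$ for the matrices given by $u,v\in\R^p$.

Let $K$ be the largest number of distinct irreps in any one of $\rho_1,\dots,\rho_L$, and put
\[
d_l=\max_\psi\, m_{l-1,\psi}m_{l,\psi}c_\psi,\qquad A=\sum_{l=1}^L\sqrt{d_l}.
\]
Layer $l$ has at most $K$ blocks with at most $d_l$ parameters each, so
\begin{equation}\label{eq:count}
p\le K\sum_{l=1}^L d_l\le KA^2 .
\end{equation}

\section{Generalization bound}

We state the bound using the following quantities from \cite{BCC22}, where $\eta\in(0,1)$:
\begin{gather*}
\beta=\prod_{l=1}^L\norm{W_l}_2,\qquad
R=\sum_{l=1}^L\frac{\sum_{\psi,i,j}\norm{\widehat W_l(\psi,i,j)}_F^2/\dim_\psi}{\norm{W_l}_2^2},\\
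N=\sum_{l=1}^L\sum_\psi m_{l,\psi},\qquad
M(l,\eta)=5d_l\log\frac{N}{1-\eta}.
\end{gather*}
For $R$ to be defined, the layers must be nonzero.

\begin{theorem}[Margin Bound for Equivariant Networks]\label{thm:main}
Fix the architecture and $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all equivariant networks with nonzero layers, all $\gamma>0$ and all $\eta\in(0,1)$,
\begin{align}
\Ltrue(f_w)
&\le\Lemp_\gamma(f_w)+\sqrt{\frac{18\log(4K)\,B^2\beta^2A^2R}{\gamma^2m}+\frac{\log(1/\delta)}{2m}}\label{eq:main}\\
&\le\Lemp_\gamma(f_w)+\sqrt{\frac{5B^2\beta^2}{\gamma^2m\eta}\Big(\sum_{l=1}^L\sqrt{M(l,\eta)}\Big)^2R+\frac{\log(1/\delta)}{2m}} .\label{eq:bcc}
\end{align}
\end{theorem}

Inequality \eqref{eq:bcc} is \cite[Theorem 4.1]{BCC22} with explicit constants.

The proof rests on two lemmas. The first bounds the true loss by the fraction of training examples that can be misclassified when each parameter moves by at most $2$ (Section~\ref{sec:rounding}). The second shows that such a move cannot overcome the margin once the weights have been scaled up enough (Section~\ref{sec:perturbation}). Complete proofs are in Supplementary~\ref{apx:proof}.

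\subsection{Generalization Bounds by Rounding}\label{sec:rounding}

Consider the examples misclassified by some network in the cube of radius $t$ around $w$:
\[
E(w,t)=\Big\{(x,y):\ \min_{\norm{u}_\infty\le t}\mu_{w+u}(x,y)\le0\Big\}.
\]
The margin is continuous and the cube is compact, so this set is closed and hence measurable. Note that $\Ltrue(f_w)=\Pdata(E(w,0))$.

\begin{lemma}[Rounding Bound]\label{lem:rounding}
With probability at least $1-\delta$, every $w\in\R^p$ satisfies
\[
\Ltrue(f_w)\le\Pemp(E(w,2))+\sqrt{\frac{\norm{w}_2^2\log(2K+1)+p/K+\log(1/\delta)}{2m}} .
\]
\end{lemma}

In a PAC-Bayesian proof, the term $\norm{w}_2^2$ is a KL divergence between Gaussians. Here it comes from the inequality $|n|\le n^2$ for integers $n$.

\subsection{Perturbation Bounds}\label{sec:perturbation}

\begin{lemma}[Perturbation Bound]\label{lem:perturbation}
For all $w,u\in\R^p$ and $\norm{x}_2\le B$, we have $\norm{f_w(x)}_2\le B\beta$ and
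\begin{equation}\label{eq:output}
\norm{f_{w+u}(x)-f_w(x)}_2\le B\prod_{l=1}^L\big(\norm{W_l}_2+\norm{U_l}_2\big)-B\prod_{l=1}^L\norm{W_l}_2 .
\end{equation}
Moreover, for every layer $l$,
\begin{equation}\label{eq:spectral}
\norm{U_l}_2\le\max_\psi\norm{u_{l,\psi}}_2\le\sqrt{d_l}\,\norm{u}_\infty .
\end{equation}
\end{lemma}

The theorem follows by rescaling every layer to spectral norm $6AB\beta/\gamma$ and applying the two lemmas. Lemma~\ref{lem:rounding} holds on all of $\R^p$ at once, so this scale may depend on the trained weights and on $\gamma$ at no cost.

\textbf{Comparison to \cite{BCC22}.} Both proofs equalize the spectral norms and use a deterministic perturbation bound. Beyond this, the proof in \cite{BCC22} uses
\begin{enumerate}
\item the PAC-Bayes theorem, with a Gaussian prior and posterior;
\item the Laurent--Massart $\chi^2$ inequality and a union bound, to control the spectral norm of the noise;
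\item a conditioning of the posterior and a KL identity, to return to a deterministic network;
\item a cover of the possible values of $\beta$ and a union bound over the corresponding priors;
\item the explicit intertwiners of real, complex and quaternionic type, to relate spectral and Frobenius norms.
\end{enumerate}
Lemma~\ref{lem:rounding}, whose proof is a geometric series and \eqref{eq:hoeffding}, replaces the first four items. One observation on eigenvalue multiplicities replaces the fifth.

The supplement of \cite{BCC22} gives an explicit version of the theorem. It has $32e^4\approx1747$ where \eqref{eq:bcc} has $5$, and a larger logarithm in the confidence term. That term is also printed with a factor $1/\gamma^2$, which appears to be a misprint. In Supplementary~\ref{apx:confidence} we derive the statement exactly as printed whenever $\gamma\le1$ or $\delta\ge e^{-4000}$, and we show that it can be false otherwise.

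\section{Conclusion}

We derived the generalization bound of \cite{BCC22} from a single union bound over the integer lattice of Fourier coefficients. A limitation of the method is that it treats rounding errors in the worst case. This suffices for the main theorem of \cite{BCC22}. It does not give bounds that are linear in the multiplicities, such as the alternative bound in the supplement of that paper, which relies on cancellation in random matrices.

\clearpage
\section*{Supplementary Material}

\section{Proof of Theorem \ref{thm:main}}\label{apx:proof}

\subsection{Proof of Lemma \ref{lem:rounding}: Rounding}

\begin{proof}
Give each $k\in\Z^p$ the weight $\pi_k=e^{-p/K}(2K+1)^{-\norm{k}_1}$. Summing a geometric series in each coordinate gives
\[
\sum_{k\in\Z^p}\pi_k=e^{-p/K}\,(1+1/K)^p\le1 .
\]
The sets $E(k,1)$ do not depend on the sample. Apply \eqref{eq:hoeffding} to each of them with $\alpha=\delta\pi_k$. By the union bound, with probability at least $1-\delta$, every $k\in\Z^p$ satisfies
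\begin{equation}\label{eq:lattice}
\Pdata(E(k,1))\le\Pemp(E(k,1))+\sqrt{\frac{\norm{k}_1\log(2K+1)+p/K+\log(1/\delta)}{2m}} .
\end{equation}
Given $w\in\R^p$, round each coordinate toward zero to obtain $k\in\Z^p$. Then $|k_i|\le k_i^2\le w_i^2$ and $\norm{w-k}_\infty\le1$, so
\[
\norm{k}_1\le\norm{w}_2^2\qquad\text{and}\qquad E(w,0)\subseteq E(k,1)\subseteq E(w,2).
\]
Substituting these into \eqref{eq:lattice} proves the lemma.
\end{proof}

\subsection{Proof of Lemma \ref{lem:perturbation}: Perturbation Analysis}

\begin{proof}
Put $a_l=\norm{W_l}_2$ and $b_l=\norm{U_l}_2$, and let $x_l$ and $x_l'$ be the features of $f_w$ and $f_{w+u}$. Since $\sigma_l$ is $1$-Lipschitz and fixes $0$, we have $\norm{x_l}_2\le B\prod_{i\le l}a_i$ and
\[
\norm{x_l'-x_l}_2\le\norm{(W_l+U_l)(x'_{l-1}-x_{l-1})+U_lx_{l-1}}_2
\le(a_l+b_l)\norm{x'_{l-1}-x_{l-1}}_2+b_lB\prod_{i<l}a_i .
\]
By induction, $\norm{x_l'-x_l}_2\le B\prod_{i\le l}(a_i+b_i)-B\prod_{i\le l}a_i$. Taking $l=L$ gives the two claims about outputs.

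For \eqref{eq:spectral}, let $T=\widehat U_l(\psi)$ be a nonempty block. It intertwines two orthogonal representations, so $T^\top T$ commutes with $\psi^{\oplus m_{l-1,\psi}}$. The top eigenspace of $T^\top T$ is therefore invariant. Its projection to some copy of $\psi$ is nonzero and invariant, hence is the whole copy. So the eigenvalue $\norm{T}_2^2$ has multiplicity at least $\dim_\psi$, and by \eqref{eq:parseval},
\[
\norm{T}_2^2\le\Tr(T^\top T)/\dim_\psi=\norm{u_{l,\psi}}_2^2\le d_l\norm{u}_\infty^2 .
\]
Finally, $\norm{U_l}_2=\max_\psi\norm{\widehat U_l(\psi)}_2$, because $\widehat U_l$ is block diagonal and $Q_{l-1},Q_l$ are orthogonal.
\end{proof}

\subsection{Proof of the Generalization Bound}

\begin{proof}
Work on the event of Lemma~\ref{lem:rounding}. Fix $w$ and $\gamma$, and put $r=\gamma/(B\beta)$. All margins of $f_w$ are at most $2B\beta$, so if $r\ge2$ then $\Lemp_\gamma(f_w)=1$ and \eqref{eq:main} is trivial. Assume $r<2$, and define $v\in\R^p$ by
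\[
V_l=\lambda\,\frac{W_l}{\norm{W_l}_2},\qquad\lambda=\frac{6A}{r}.
\]
By homogeneity $f_v=(\lambda^L/\beta)f_w$, so $\Ltrue(f_v)=\Ltrue(f_w)$. By \eqref{eq:parseval}, $\norm{v}_2^2=\lambda^2R$. We apply Lemma~\ref{lem:rounding} to $v$ and bound its two terms.

\emph{The empirical term.} If $\norm{u}_\infty\le2$, then Lemma~\ref{lem:perturbation} gives
\[
\frac{\norm{f_{v+u}(x)-f_v(x)}_2}{B\lambda^L}
\le\prod_{l=1}^L\Big(1+\frac{2\sqrt{d_l}}{\lambda}\Big)-1
\le e^{2A/\lambda}-1=e^{r/3}-1\le\frac r2 .
\]
The last inequality holds at $r=0$ and at $r=2$ (as $e^2<8$), and hence in between by convexity. Thus $u$ changes each margin of $f_v$ by at most $B\lambda^Lr$. An example with $\mu_w>\gamma$ has $\mu_v>\lambda^L\gamma/\beta=B\lambda^Lr$, so it lies outside $E(v,2)$. Therefore $\Pemp(E(v,2))\le\Lemp_\gamma(f_w)$.

\emph{The complexity term.} Applying \eqref{eq:spectral} to $w$ shows that $R\ge1$. By \eqref{eq:count} and $r<2$, we get $p/K\le A^2\le\lambda^2R/9$. Since $2K+1\le3K$ and $1/9\le\log(4/3)$,
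\[
\norm{v}_2^2\log(2K+1)+\frac pK\le\lambda^2R\log(4K)=\frac{36\log(4K)\,B^2\beta^2A^2R}{\gamma^2}.
\]
This proves \eqref{eq:main}.

To obtain \eqref{eq:bcc}, use $-\log(1-\eta)\ge\eta$ and $N\ge K\ge1$ to get
\begin{equation}\label{eq:eta}
\frac1\eta\Big(\sum_{l=1}^L\sqrt{M(l,\eta)}\Big)^2=5A^2\,\frac{\log N-\log(1-\eta)}{\eta}\ge5A^2(1+\log K),
\end{equation}
and note that $18\log(4K)\le25(1+\log K)$, because $18\log4<25$.
\end{proof}

\section{Comparison to the Explicit Bound of Behboodi et al.}\label{apx:confidence}

This section only matches statements and is not part of the proof. Write
\[
\Gamma=\frac{B^2\beta^2R}{\gamma^2\eta}\Big(\sum_{l=1}^L\sqrt{M(l,\eta)}\Big)^2,
\]
so that the expression under the root in \eqref{eq:bcc} is $\big(5\Gamma+\frac12\log(1/\delta)\big)/m$. All the bounds are trivial unless $\gamma<2B\beta$. In that case \eqref{eq:eta} and $A,R\ge1$ give $\Gamma\ge5/4$. Hence \eqref{eq:bcc} implies
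\[
\Ltrue(f_w)\le\Lemp_\gamma(f_w)+\sqrt{\big(5+\log(1/\delta)\big)\,\Gamma/m},
\]
which is the $\tilde{\mathcal O}$ statement of \cite[Theorem 4.1]{BCC22}.

The explicit version in the supplement of \cite{BCC22} is printed as
\begin{equation}\label{eq:printed}
\Ltrue(f_w)\le\Lemp_\gamma(f_w)+\sqrt{\frac{32e^4\,\Gamma}{m}+\frac{\log\big(\xi(m)Lm^{1+1/(2L)}/\delta\big)}{2\gamma^2m}},
\end{equation}
where $\xi(m)=\sum_{j=0}^m\binom mj(j/m)^j(1-j/m)^{m-j}\ge1$. The de-randomization lemma from which it is derived there has no $\gamma^2$ in the confidence term. Without that factor, \eqref{eq:printed} follows from \eqref{eq:bcc} term by term, for all values of the parameters.

With the factor kept, \eqref{eq:printed} still follows term by term when $\gamma\le1$. It also follows for every $\gamma$ when $\delta\ge e^{-4000}$, since in the nontrivial case
\[
(32e^4-5)\,\Gamma\ge2000\ge\tfrac12\log(1/\delta).
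\]

Some restriction of this kind is necessary. Take the trivial group, $\eta=1/2$, the constant input $x=1$ with $B=1$, and a uniformly random label in $\{1,2\}$. Use one linear layer $W_1=(2\gamma,0)^\top$. Then $\Ltrue(f_w)=1/2$, and $\Gamma=80\log4$ for every $\gamma$. Choose $m$ so that the first term under the root in \eqref{eq:printed} is below $1/8$. Set $\delta=2^{-m-1}$, and then choose $\gamma$ so large that the second term is also below $1/8$. With probability $2^{-m}>\delta$, all training labels equal $1$. On that event $\Lemp_\gamma(f_w)=0$, and \eqref{eq:printed} fails.

\end{document}
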